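# Near-Minimax Ensemble Kalman Analysis for Every Bounded Observation Operator with One Covariance Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** High dimensional Ensemble Kalman Filters (EnKF) estimate the forecast error covariance first and bring in the observation operator afterwards. This paper asks whether that order of operations loses accuracy. We study one analysis step with an independent Gaussian ensemble of size $n$, a bounded observation operator and well-conditioned covariance matrices. The forecast covariances are bounded entrywise by a summable decreasing function of the distance on a line or a circle. For each observation operator, we show that explicit semidefinite programs give the minimax mean square error of the analysis state up to constants. We then construct a single covariance estimator, which uses neither the operator nor the shape of the decay, and which attains this error within a factor $O(\log n)$ for all operators simultaneously. The factor is constant for observations with bounded footprints, and the state dimension is unrestricted. In contrast, under polynomial decay, entrywise estimators such as banding, tapering and thresholding lose a power of $n$ on a network that mixes point and area observations. This holds for every deterministic tuning with bounded spectral norm risk. Extensions cover imperfect Gaussian forecasts and a batched multiple-step filter for linear models.

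## 1 Introduction

Data assimilation corrects a model forecast with observations. The Kalman Filter (Kalman, 1960) computes the correction from the forecast error covariance $\Sigma$, and the EnKF (Evensen, 1994) estimates $\Sigma$ from $n$ model runs. In geophysical applications the state dimension $p$ far exceeds $n$, so the sample covariance has to be regularized. The usual remedy is localization, which damps it entry by entry (Houtekamer and Mitchell, 2001).

Wang, Sun and Chen (2025) built high dimensional EnKFs (HD-EnKFs) on the banding, thresholding and tapering estimators of Bickel and Levina (2008a,b) and Cai, Zhang and Zhou (2010), and on a circular version of banding. They bounded the mean square error (MSE) of the analysis state through the spectral norm of the covariance error. For $q$ observations and decay exponent $\alpha$, their best one-step bound for bandable covariances is
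$$
n^{-1}+(q/p)\{n^{-2\alpha/(2\alpha+1)}+n^{-1}\log p\}. \tag{1.1}
$$
Al-Ghattas and Sanz-Alonso (2024) gave non-asymptotic bounds for localized updates, and Al-Ghattas et al. (2024) found operator norm minimax rates for structured covariance operators. Cheng, Sanz-Alonso and Waniorek (2026) proved time-uniform accuracy for weakly coupled, locally observed systems.

In an HD-EnKF the covariance estimator is chosen without reference to the observation operator $H$. This is convenient, since observation networks change from one cycle to the next. However, good localization is known to depend on the density of the observations (Periáñez, Reich and Potthast, 2014) and on whether they are spatial integrals (Campbell, Bishop and Hodyss, 2010; Lei and Whitaker, 2015). This raises a question that, to our knowledge, has not been studied: *can one covariance estimator be as accurate, on every network, as the best method designed for that network?*

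Several statistical results bear on the question. Lee, Lee and Lee (2021) showed that tapering can be suboptimal for a regression coefficient derived from a bandable covariance. Linear estimators are minimax up to a constant over hyperrectangles under the Euclidean loss (Donoho, Liu and MacGibbon, 1990), and up to a logarithm under general quadratic losses (Juditsky and Nemirovski, 2018). The closest idea is due to Matsuda (2022), who showed that singular value shrinkage adapts to arbitrary quadratic losses in a Gaussian sequence model of fixed vector dimension. Cai and Yuan (2012) kept or discarded whole blocks of the sample covariance according to their spectral norms. Armstrong, Damle and Otto (2026) used the block partition of hierarchical matrices (Hackbusch, 1999) to estimate covariances that are smooth away from the diagonal. We use this partition too, but assume no smoothness or low rank.

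This paper answers the question affirmatively, up to a logarithm. The setting is one Gaussian analysis step, with bounded $H$ and well-conditioned covariances whose entries obey a summable decreasing bound. Theorem 3.1 gives the order of the minimax MSE for each individual $H$, among all functions of the ensemble and the observations. Theorem 3.2 shows that thresholding the singular values of dyadic blocks attains it within $O(\log n)$ for all $H$ at once. For polynomial decay, the optimal MSE behaves differently from (1.1): for area averages it contains a fractional power of $q/p$, and it never contains $\log p$. Theorem 3.3 shows that entrywise estimators with deterministic tuning and bounded spectral norm risk can lose a power of $n$, even when they are tuned to the network.

Section 2 reviews the analysis step, and Section 3 contains the main results. Section 4 treats imperfect models and multiple steps, and Section 5 concludes. All proofs are in the Supplementary Material (SM).

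## 2 Review on the Ensemble Kalman Analysis

Consider the state-space model
$$
x_t=\mathcal M_t(x_{t-1})+w_t,\qquad y_t=H_tx_t+\varepsilon_t,\qquad \varepsilon_t\sim \mathrm N_q(0,R_t). \tag{2.1}
$$
Until Section 4 we fix $t$, condition on the past observations and drop the time index. Let $x^f$ and $\Sigma=(\sigma_{ij})$ be the forecast mean and covariance. The oracle analysis state and the Kalman Gain are
$$
x^a=x^f+K(y-Hx^f),\qquad K=\Sigma H^{\mathrm T}F^{-1},\qquad F=H\Sigma H^{\mathrm T}+R .
$$

Let $\bar x$ and $S=(s_{ij})$ be the sample mean and covariance of the forecast ensemble, with divisor $n-1$. Let $\bar\varepsilon$ be the mean of $n$ independent $\mathrm N_q(0,R)$ perturbations. Given an estimated gain $\hat K$, the EnKF analysis state is
$$
\hat x^a=\bar x+\hat K(y+\bar\varepsilon-H\bar x). \tag{2.2}
$$
The HD-EnKF takes a regularized estimator $\hat\Sigma$ and sets
$$
\hat K=\hat\Sigma H^{\mathrm T}(H\hat\Sigma H^{\mathrm T}+R)^{-1}. \tag{2.3}
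$$
Regularized estimators can be indefinite. Our filters therefore use
$$
\hat K=\hat B\{(H\hat B)_++R\}^{-1}, \tag{2.4}
$$
where $\hat B$ estimates $\Sigma H^{\mathrm T}$ and $(\cdot)_+$ is the Frobenius projection onto the positive semidefinite cone. If $\hat B=\hat\Sigma H^{\mathrm T}$ with $\hat\Sigma\succeq0$, then (2.4) equals (2.3).

Accuracy is measured by
$$
\mathrm{MSE}=p^{-1}\mathbb E\|\hat x^a-x^a\|^2,
$$
where the expectation includes $y$. For a Gaussian forecast, this is the excess over the Kalman Filter in mean square error to the true state. Wang, Sun and Chen (2025) condition on $y$ instead, and reach (1.1) by taking $\|y-Hx^f\|^2$ at its mean order $q$.

## 3 Optimal Accuracy of the Ensemble Kalman Filter

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\mathbf I$ for the identity and $e_j$ for the coordinate vectors. The distance $d(i,j)$ is either $|i-j|$ or its circular version $\min\{|i-j|,p-|i-j|\}$. Throughout, $n,p\ge4$.

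**Assumption 1.** The state $x$ and the $n$ forecast members are independent $\mathrm N_p(x^f,\Sigma)$ vectors, independent of the observation error.

**Assumption 2.** $H$ and $R$ are known, and $\|H\|\le C_H$. The eigenvalues of $R$ and $\Sigma$ lie in $[\varepsilon_0,1/\varepsilon_0]$ for some $\varepsilon_0\in(0,1)$.

**Assumption 3.** For $i\ne j$, $|\sigma_{ij}|\le a_{ij}:=a(d(i,j))$. Here $a(1)\ge a(2)\ge\cdots\ge0$ and $2\sum_ka(k)\le A$ for a constant $A\ge1$. We put $a_{ii}=0$.

Let $\mathcal U(a)$ be the class of covariances allowed by Assumptions 2 and 3. The leading example is $a_\alpha(k)=a_0k^{-\alpha-1}$ with $\alpha,a_0>0$. For small enough $a_0$, the class $\mathcal U(a_\alpha)$ lies in the bandable class $\mathcal U_b$ behind (1.1), in which Assumption 3 is replaced by
$$
\max_j\sum_{i:\,d(i,j)>k}|\sigma_{ij}|\le C_bk^{-\alpha}\qquad (k\ge1).
$$
Assumption 2 places no locality restriction on $H$ or $R$.

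The constants $c,C>0$, including those implicit in $\asymp$, may depend on $\varepsilon_0,C_H,A$. They may also depend on $\alpha,a_0,C_b$ and the threshold constant $\kappa$ where these appear. They never depend on $n,p,q$ or otherwise on $H$.

The following lemma identifies the covariance loss that governs the analysis state.

**Lemma 3.1.** *Suppose Assumptions 1 and 2 hold and $\hat K$ is a function of $S$. Then (2.2) satisfies*
$$
c\,p^{-1}\mathbb E\|\hat K-K\|_F^2\le \mathrm{MSE}\le C\{n^{-1}+p^{-1}\mathbb E\|\hat K-K\|_F^2\}.
$$
*For the gain (2.4), $\|\hat K-K\|_F\le C\|\hat B-\Sigma H^{\mathrm T}\|_F$.*

Thus each network imposes its own loss $\|(\hat\Sigma-\Sigma)H^{\mathrm T}\|_F^2$ on the covariance estimator.

### 3.1 Minimax error for a given observation network

Define
$$
\mathcal R_n(H)=\inf_{\hat x^a}\ \sup_{x^f\in\mathbb R^p,\ \Sigma\in\mathcal U(a)}\mathrm{MSE}.
$$
The infimum is over all functions of the ensemble and $y$, possibly randomized. They may use $H$, $R$ and $a$, and need not have the form (2.2). For each site $i$, let
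$$
\psi_i=\max\big\{\operatorname{tr}(HPH^{\mathrm T}):\ 0\preceq P\preceq n^{-1}\mathbf I,\ \ P_{jj}\le a_{ij}^2\text{ for all }j\big\}, \tag{3.1}
$$
and put $\Psi_n(H)=p^{-1}\sum_i\psi_i$.

**Theorem 3.1.** *Under Assumptions 1–3,*
$$
c\{n^{-1}+\Psi_n(H)\}\le\mathcal R_n(H)\le C\{n^{-1}+\Psi_n(H)\}.
$$
*The upper bound is attained by (2.2) and (2.4), with each row of $\hat B$ a linear function of the corresponding row of $S$.*

The matrix $P$ in (3.1) is the covariance of a perturbation of the $i$th row of $\Sigma$. The diagonal constraint keeps the perturbation in the class, and the spectral constraint hides it in the sampling noise. The objective measures how much of it the network passes to the analysis.

For polynomial decay the order can be computed. Let $\beta=(2\alpha+1)/(2\alpha+2)$.

**Corollary 3.1.** *Suppose Assumptions 1–3 hold with $a=a_\alpha$, and $p\ge n$.*

*(i) If $H$ observes $q$ distinct coordinates, then $\mathcal R_n(H)\asymp n^{-1}+(q/p)\,n^{-\beta}$.*

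*(ii) Suppose $q$ divides $p$ and the rows of $H$ are the unit-norm indicators of $q$ disjoint intervals of length $p/q$. Then*
$$
\mathcal R_n(H)\asymp n^{-1}+\{q/(pn)\}^{\beta}.
$$
*No operator with $q$ rows has a minimax MSE of larger order.*

For $H=\mathbf I$, the rate $n^{-\beta}$ is the Frobenius rate of Cai, Zhang and Zhou (2010). For $q\ll p$, point and area observations have different rates, so $q$ alone does not determine the accuracy. Both rates are of smaller order than (1.1) whenever $(q/p)n^{-2\alpha/(2\alpha+1)}\gg n^{-1}$.

### 3.2 One covariance estimator for all networks

The filter in Theorem 3.1 solves new semidefinite programs for each $H$ and needs to know $a$. The following *hierarchical estimator* $\hat\Sigma$ uses only $S$, the positions of the sites and a constant $\kappa$.

- **Step (i).** Halve $\{1,\dots,p\}$ repeatedly into intervals, as evenly as possible, while every interval keeps at least two sites. The intervals of level $\ell$ have $k_\ell=\lceil p/2^\ell\rceil$ or $k_\ell-1$ sites. Two intervals of one level are *neighbours* if they coincide or are adjacent. Call $I\times J$ a *far block* if $I$ and $J$ are not neighbours but their parents are.
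- **Step (ii).** On a far block with $k_\ell\le n$, replace each singular value $s$ of $S_{IJ}$ by $(s-\kappa\sqrt{k_\ell/n})_+$. Set far blocks with $k_\ell>n$ to zero.
- **Step (iii).** Keep all entries of $S$ outside the far blocks.

The *hierarchical filter* is (2.2) and (2.4) with $\hat B=\hat\Sigma H^{\mathrm T}$. Define the *footprint* $\omega\ge1$ of $H$ as the least integer such that the sites used by any one row of $H$ are at mutual distances less than $\omega$.

**Theorem 3.2.** *There is an absolute constant $\kappa_0$ with the following property. Suppose Assumptions 1 and 2 hold, the absolute row sums of $\Sigma$ are at most $M_0$, and $\kappa\ge\kappa_0M_0$. Then the hierarchical filter satisfies the following bounds, for all $p$ and $H$.*

*(i) If $\Sigma\in\mathcal U(a)$, then $\mathrm{MSE}\le C\log(2\min\{\omega,n\})\,\mathcal R_n(H)$.*

*(ii) If $\Sigma\in\mathcal U(a_\alpha)$, then $\mathrm{MSE}\le C\big[n^{-1}+\{\|H\|_F^2/(pn)\}^{\beta}\big]$.*

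*(iii) If $\Sigma\in\mathcal U_b$, then $\mathrm{MSE}\le C\{n^{-1}+(q/p)\,n^{-2\alpha/(2\alpha+1)}\}$.*

One may take $M_0=A+1/\varepsilon_0$ for all the classes $\mathcal U(a)$. Part (i) then says that a single estimator competes with every method designed for a particular network and a particular decay. It is rate optimal for point observations and for local interpolation operators. Parts (i) and (ii) give both rates of Corollary 3.1 with no logarithm. Part (iii) removes $\log p$ from (1.1) on the full bandable class, without knowledge of $\alpha$.

**Remark 1.** The error $\Delta$ on a far block of size $k$ has its spectral norm at the noise level. Its columns are, in mean square, no longer than those of the signal, up to a constant factor and an exponentially small term (Lemma S.1). These are the two constraints of (3.1). Hence $k^{-1}\mathbb E\Delta^{\mathrm T}\Delta$ is essentially a feasible $P$, whatever $H$ is, and the estimator's own error supplies the matching lower bound.

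### 3.3 Limits of entrywise estimators

Call a symmetric estimator *entrywise* if $\hat\sigma_{ij}=f_{ij}(s_{ij},s_{ii},s_{jj})$ for deterministic measurable functions $f_{ij}$. The functions may depend on $H,n,p$ and $a$. This covers banding, mid-banding, tapering, thresholding and every Schur product localization, with or without inflation, under any deterministic tuning.

Let $D_\alpha=4\alpha^2+6\alpha+3$ and $k=\lceil n^{(2\alpha+2)/D_\alpha}\rceil$, and let $p$ be any multiple of $k$. Take $R=\mathbf I$ and
$$
H=\begin{pmatrix}k^{-\beta/2}\,\mathbf I\\ H_2\end{pmatrix}, \tag{3.2}
$$
where the rows of $H_2$ are the unit-norm indicators of $p/k$ disjoint intervals of length $k$. This network combines weak point observations with area averages.

**Theorem 3.3.** *Suppose Assumptions 1–3 hold with $a=a_\alpha$ and the network (3.2). The hierarchical filter, with $\kappa$ as in Theorem 3.2, has $\mathrm{MSE}\le C(kn)^{-\beta}$ on $\mathcal U(a_\alpha)$.*

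*Let $\hat\Sigma$ be any entrywise estimator with $\sup_{\mathcal U(a_\alpha)}\mathbb E\|\hat\Sigma-\Sigma\|^2\le\Lambda$, for a fixed $\Lambda$. For all large $n$, the HD-EnKF (2.2)–(2.3) satisfies*
$$
\sup_{\Sigma\in\mathcal U(a_\alpha)}\mathrm{MSE}\ \ge\ c_\Lambda\, n^{\beta/D_\alpha}\,(kn)^{-\beta}.
$$

The MSE is taken to be infinite if the inverse in (2.3) fails to exist with positive probability. The condition involving $\Lambda$ is weaker than the mean square consistency on which the HD-EnKF is based. The exponent $\beta/D_\alpha$ equals $2/21$ at $\alpha=1/2$ and tends to $1/6$ as $\alpha\to0$.

The conflict is between the two instruments. The area averages need the sums of many small covariances, while the point observations are harmed by the noise in each of them. An entrywise rule cannot keep the sums and discard that noise.

## 4 Imperfect Models and Multiple-step Assimilation

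An imperfect model shifts the mean and the covariance of the ensemble. In this section we cap the singular values of the hierarchical gain at $C_H/\varepsilon_0^2$, which is an upper bound for $\|K\|$.

**Theorem 4.1.** *Suppose the conditions of Theorem 3.2(i) hold, except that the members are drawn from $\mathrm N_p(x^f+\mu,\tilde\Sigma)$ with $\|\tilde\Sigma\|\le C_1$. Then, with $C$ depending also on $C_1$,*
$$
\mathrm{MSE}\le C\big\{\mathcal R_n(H)\log n+p^{-1}\|\tilde\Sigma-\Sigma\|_F^2+p^{-1}\|\mu\|^2\big\}.
$$

No decay is required of $\tilde\Sigma$. This allows us to iterate the bound, since earlier gain errors act on later ensembles like a model error.

To retain independence we use a *batched filter*, in the spirit of the double ensemble of Houtekamer and Mitchell (1998). For a horizon $h$, draw $h$ independent batches of $n$ members from the law of $x_1$. At time $t$, compute the gain from batch $t$ and update batches $t,\dots,h$ with independently perturbed observations. Then drop batch $t$ and propagate the rest by (2.1). The output $\hat x_h^a$ is the analysis mean of batch $h$.

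**Corollary 4.1.** *Let $x_1$ be Gaussian, $\mathcal M_t(x)=M_tx$ and $w_t\sim\mathrm N_p(0,Q_t)$, with independent noises and $\|M_t\|,\|Q_t\|\le C_1$. Suppose that $H_t$, $R_t$ and the Kalman forecast covariances $\Sigma_t$ satisfy Assumptions 2 and 3 for $t\le h$, and take $\kappa$ as in Theorem 3.2. Then the batched filter satisfies*
$$
p^{-1}\mathbb E\|\hat x_h^a-x_h^a\|^2\le C_h\log n\sum_{t=1}^h\mathcal R_n(H_t),
$$
*where $C_h$ depends also on $h$ and $C_1$.*

## 5 Discussion

Under Assumptions 1–3, the HD-EnKF strategy of estimating the covariance without regard to the network is sound up to a logarithm. The avoidable polynomial loss comes from regularizing entry by entry, and thresholding the singular values of blocks removes it.

We do not know whether the logarithm in Theorem 3.2(i) is necessary. Our characterization for each network concerns the entrywise classes $\mathcal U(a)$, and on $\mathcal U_b$ we give only an upper bound. The multiple-step result is for a batched filter over a fixed horizon. The constant $\kappa_0$ has not been optimized, and no numerical study is reported.

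## SUPPLEMENTARY MATERIAL

We use $(\mathbf I-KH)^{-1}=\mathbf I+\Sigma H^{\mathrm T}R^{-1}H$. By Assumption 2, the matrices $K$, $F$, $\mathbf I-KH$ and the inverses of the last two have bounded spectral norms. We put $m=n-1$.

### S.1 Proof of Lemma 3.1

We have
$$
\hat x^a-x^a=(\hat K-K)(y+\bar\varepsilon-H\bar x)+(\mathbf I-KH)(\bar x-x^f)+K\bar\varepsilon .
$$
The vector $y+\bar\varepsilon-H\bar x$ is centred, has bounded covariance and is independent of $S$. The last two terms have mean square at most $Cp/n$. This gives the upper bound. Given the ensemble and $\bar\varepsilon$, the error has covariance $(\hat K-K)F(\hat K-K)^{\mathrm T}$, which gives the lower bound.

For (2.4), put $B=\Sigma H^{\mathrm T}$ and $\hat F=(H\hat B)_++R$. Then
$$
\hat K-K=\{\hat B-B-K(\hat F-F)\}\hat F^{-1}.
$$
Here $\|\hat F^{-1}\|\le1/\varepsilon_0$. Since $HB\succeq0$ and the projection is nonexpansive, $\|\hat F-F\|_F\le\|H(\hat B-B)\|_F$. ∎

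### S.2 Proof of Theorem 3.1

**Upper bound.** Let $\mathcal C_i=\{\Gamma\succeq0:\Gamma_{jj}\le a_{ij}^2\text{ for all }j\}$. For $L\in\mathbb R^{q\times p}$ put
$$
\phi(L,\Gamma)=\operatorname{tr}\{(H-L)\Gamma(H-L)^{\mathrm T}\}+n^{-1}\|L\|_F^2 .
$$
Completing the square gives $\min_L\phi(L,\Gamma)=\operatorname{tr}(HPH^{\mathrm T})$ with $P=\Gamma(\mathbf I+n\Gamma)^{-1}$. This $P$ is feasible in (3.1), because $P\preceq\Gamma$ and $P\preceq n^{-1}\mathbf I$.

The function $\phi$ is convex and coercive in $L$ and affine in $\Gamma$, and $\mathcal C_i$ is compact and convex. By the minimax theorem there is an $L_i$ with $\max_{\Gamma\in\mathcal C_i}\phi(L_i,\Gamma)\le\psi_i$.

Let the $i$th row of $\hat B$ be the transpose of $L_i(Se_i-s_{ii}e_i)+s_{ii}He_i$. Its bias is $(L_i-H)\theta_i$, where $\theta_i=\Sigma e_i-\sigma_{ii}e_i$ satisfies $\theta_i\theta_i^{\mathrm T}\in\mathcal C_i$. Also
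$$
\operatorname{Var}(Se_i)=m^{-1}(\sigma_{ii}\Sigma+\Sigma e_ie_i^{\mathrm T}\Sigma)\preceq Cn^{-1}\mathbf I .
$$
The mean square error of the row is therefore at most $C\{\phi(L_i,\theta_i\theta_i^{\mathrm T})+n^{-1}\}\le C(\psi_i+n^{-1})$. Lemma 3.1 completes the bound.

**Lower bound of order $n^{-1}$.** Take $\Sigma=\mathbf I$ and reveal $x$ to the estimator. The task is then to estimate $(\mathbf I-KH)x^f$ from $n+1$ independent $\mathrm N_p(x^f,\mathbf I)$ vectors. Its minimax risk is $\|\mathbf I-KH\|_F^2/(n+1)\ge cp/n$.

**Lower bound of order $\Psi_n(H)$.** We use the integration by parts behind the van Trees inequality (Gill and Levit, 1995), along directions that depend on $y$.

*The prior.* Set $x^f=0$. Let $P_i$ attain (3.1), and put $b_{ij}=(P_i)_{jj}^{1/2}\le a_{ij}$. Draw $z_i\sim\mathrm N_p(0,P_i)$ independently, and call their joint law $\pi$. Define
$$
\Theta_{ij}=b_{ij}\sin(z_{ij}/b_{ij}),\qquad \Sigma=\mathbf I+\delta(\Theta+\Theta^{\mathrm T}),\qquad \delta=\frac{1-\varepsilon_0}{2A},
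$$
and $D_i=\operatorname{diag}_j\{\cos(z_{ij}/b_{ij})\}$. Entries with $b_{ij}=0$ are set to zero in both $\Theta$ and $D_i$. Then $\Sigma\in\mathcal U(a)$, and $P_i\,\mathbb ED_i=e^{-1/2}P_i$.

*An identity.* For fixed data, let $\partial_i$ denote the derivative in $z_i$ along $P_iH^{\mathrm T}y$. Gaussian integration by parts gives
$$
\int\partial_i\varphi\,d\pi=\int\varphi\,z_i^{\mathrm T}H^{\mathrm T}y\,d\pi \tag{S.1}
$$
for smooth functions $\varphi$ that are periodic in $z$. With $g_i=D_iP_iH^{\mathrm T}y$, we have $e_i^{\mathrm T}g_i=0$ and
$$
\partial_i\Sigma=\delta(e_ig_i^{\mathrm T}+g_ie_i^{\mathrm T}),\qquad \partial_iK=(\mathbf I-KH)(\partial_i\Sigma)H^{\mathrm T}F^{-1}.
$$

Put $U=\mathbf I+H^{\mathrm T}R^{-1}H\Sigma$ and $u_i=Ue_i$, so that $u_i^{\mathrm T}(\mathbf I-KH)=e_i^{\mathrm T}$. Then
$$
u_i^{\mathrm T}(\partial_iK)y=\delta\,y^{\mathrm T}HP_iD_iH^{\mathrm T}F^{-1}y .
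$$
Since $y\sim\mathrm N_q(0,F)$ given $z$, the mean of this expression is $\delta e^{-1/2}\psi_i$.

Let $\hat x^a$ have finite Bayes risk, put $r=\hat x^a-Ky$, and let $f$ be the density of the ensemble and $y$ given $z$. Apply (S.1) to $\varphi=u_i^{\mathrm T}rf$, integrate over the data and sum over $i$. This yields
$$
\delta e^{-1/2}\sum_i\psi_i=\mathbb E\,r^{\mathrm T}\Big\{\delta H^{\mathrm T}R^{-1}H\sum_ig_i+U\zeta\Big\},\qquad \zeta_i=\partial_i\log f-z_i^{\mathrm T}H^{\mathrm T}y . \tag{S.2}
$$
The moment bounds below also justify the integration.

*Moment bounds.* Let $v_i=P_i^{1/2}H^{\mathrm T}y$. Given $z$, it is Gaussian with $\mathbb E\|v_i\|^2\le C\psi_i$, and $\|g_i\|^2\le\|v_i\|^2/n$. We bound the three parts of $\zeta_i$ and then $\sum_ig_i$.

- We have $\mathbb E(z_i^{\mathrm T}H^{\mathrm T}y)^2=\mathbb E\,z_i^{\mathrm T}H^{\mathrm T}FHz_i\le C\psi_i$.
- Given $(z,y)$, the ensemble part of $\partial_i\log f$ is centred. Its variance is $\frac n2\|\Sigma^{-1/2}(\partial_i\Sigma)\Sigma^{-1/2}\|_F^2\le C\|v_i\|^2$.
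- With $\xi=H^{\mathrm T}F^{-1}y$, the part due to $y$ is $\delta\{(e_i^{\mathrm T}\xi)(\xi^{\mathrm T}g_i)-e_i^{\mathrm T}H^{\mathrm T}F^{-1}Hg_i\}$. Here $|\xi^{\mathrm T}g_i|\le\|P_i^{1/2}D_i\xi\|\,\|v_i\|$. Given $z$, the vector $\xi$ is Gaussian with bounded covariance, and $\operatorname{tr}P_i\le A^2$. Hölder's inequality and the equivalence of Gaussian moments bound the mean square of this part by $C\psi_i$.
- Since $|(P_i)_{jl}|\le a_{ij}a_{il}$, the matrix $\sum_iD_iP_iD_i$ has absolute row sums at most $A^2$. As $g_i=D_iP_i^{1/2}v_i$, it follows that $\|\sum_ig_i\|^2\le A^2\sum_i\|v_i\|^2$.

The vector in braces in (S.2) thus has mean square at most $C\sum_i\psi_i$. The Cauchy–Schwarz inequality gives $\mathbb E\|r\|^2\ge c\sum_i\psi_i$. ∎

### S.3 A lemma on singular value thresholding

Let $\Xi$ be an $N_0\times m$ standard Gaussian matrix, and put $E_0=m^{-1}\Xi\Xi^{\mathrm T}-\mathbf I$. With probability at least $1-2e^{-t}$, $\|E_0\|$ is at most an absolute constant times $\sqrt{(N_0+t)/m}+(N_0+t)/m$ (Vershynin, 2018, Theorem 4.6.1). Integrating this tail gives an absolute constant $c_*\ge1$ such that
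$$
(\mathbb E\|E_0\|^{4k})^{1/(4k)}\le c_*\sqrt{k/n}\qquad\text{whenever }N_0\le2k\text{ and }k\le n. \tag{S.3}
$$
We take $\kappa_0=2c_*$.

**Lemma S.1.** *Let $I,J$ be disjoint sets of at most $k\le n$ sites each. Let $\Sigma$ have absolute row sums at most $M_0$, and let $\lambda=\kappa\sqrt{k/n}$ with $\kappa\ge\kappa_0M_0$. Put $\Theta=\Sigma_{IJ}$ and $\tau=\max_{i,j}|\Theta_{ij}|$. Let $\hat\Theta$ be $S_{IJ}$ with its singular values soft thresholded at $\lambda$, and let $\Delta=\hat\Theta-\Theta$. Under Assumption 1,*

*(a) $\mathbb E\|\Delta\|^2\le C\min\{\lambda^2,\ \|\Theta\|^2+4^{-k}\lambda^2\}$;*

*(b) $\mathbb E\|\Delta e_j\|^2\le C(k\tau^2+4^{-k}\lambda^2)$ for every $j\in J$.*

*Proof.* Let $\Gamma$ be the restriction of $\Sigma$ to $I\cup J$, of dimension $N_0\le2k$. The corresponding part of $S-\Sigma$ can be represented as $E=\Gamma^{1/2}E_0\Gamma^{1/2}$. Put $N=E_{IJ}$ and $\nu=c_*M_0\sqrt{k/n}\le\lambda/2$. By (S.3), $\mathbb E\|N\|^r\le\nu^r$ for $r\le4k$. Hence
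$$
\mathbb E(\|N\|-\lambda)_+^2\le\lambda^2\,\mathbb E(\|N\|/\lambda)^{2k}\le4^{-k}\lambda^2. \tag{S.4}
$$
Part (a) follows from $\|\Delta\|\le\lambda+\|N\|$ and $\|\hat\Theta\|\le\|\Theta\|+(\|N\|-\lambda)_+$.

For (b) we use a Neumann expansion, a device applied to eigenvectors by Eldridge, Belkin and Wang (2018). Let
$$
\mathcal T=\begin{pmatrix}0&\Theta\\\Theta^{\mathrm T}&0\end{pmatrix},\qquad \mathcal N=\begin{pmatrix}0&N\\N^{\mathrm T}&0\end{pmatrix},\qquad \mathcal Z=\mathcal T+\mathcal N .
$$
Put $\eta_r(x)=x^{-r}\operatorname{sign}(x)(|x|-\lambda)_+$, with $\eta_r(0)=0$. Then $\|\hat\Theta e_j\|=\|\eta_0(\mathcal Z)e_j\|$ and $|\eta_{r+1}|\le\lambda^{-r}$. Iterating $\eta_r(\mathcal Z)=\eta_{r+1}(\mathcal Z)(\mathcal T+\mathcal N)$ gives
$$
\|\hat\Theta e_j\|\le\sum_{r=0}^{k-1}\lambda^{-r}\|\mathcal T\mathcal N^re_j\|+\lambda^{1-k}\|N\|^k. \tag{S.5}
$$
We bound the fluctuation and the mean of $\mathcal N^re_j$ separately, for $1\le r<k$.

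*Fluctuation.* For a unit vector $u$, the gradient of $u^{\mathrm T}\mathcal N^re_j$ in $\Xi$ has norm at most $2rM_0\|N\|^{r-1}\|\Xi\|/m$. Also $\|\Xi\|^2\le m(1+\|E_0\|)$. The Gaussian Poincaré inequality, the Cauchy–Schwarz inequality and (S.3) give
$$
\operatorname{Var}(u^{\mathrm T}\mathcal N^re_j)\le Cr^2M_0^2\nu^{2r-2}/n\le Cr^2\nu^{2r}/k .
$$
Summing over the rows of $\mathcal T$, with $\|\mathcal T\|_F^2\le2k^2\tau^2$, we get
$$
\mathbb E\|\mathcal T(\mathcal N^r-\mathbb E\mathcal N^r)e_j\|^2\le Cr^2\nu^{2r}k\tau^2. \tag{S.6}
$$

*Mean.* Each entry of $\mathcal N$ is either zero or the corresponding entry of $E$. So, with $i_0=j$,
$$
\|\mathbb E\mathcal N^re_j\|_1\le\sum_{i_1,\dots,i_r}\big|\mathbb E(E_{i_0i_1}E_{i_1i_2}\cdots E_{i_{r-1}i_r})\big| .
$$
By Isserlis' formula, each expectation is a weighted sum over the pairings of the $2r$ index slots. Each pair contributes one entry of $\Gamma$. The weights are nonnegative and depend only on the pairing and $m$; centring gives weight zero to the pairings that match the two slots of one factor.

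A pairing defines a multigraph on the positions $0,\dots,r$. Positions $0$ and $r$ have degree one, and the others have degree two. The graph is therefore a path from $0$ to $r$ together with some number $b$ of cycles. The sum over $i_1,\dots,i_r$ of the product of the $|\Gamma|$ entries is at most $M_0^rN_0^b$. When $\Gamma=\mathbf I$ it equals $N_0^b$, and the path forces $i_r=j$. Consequently
$$
\|\mathbb E\mathcal N^re_j\|_1\le M_0^r\,\mathbb E(E_0^r)_{jj}\le\nu^r .
$$
Every column of $\mathcal T$ has norm at most $\sqrt k\tau$, so $\|\mathcal T\,\mathbb E\mathcal N^re_j\|\le\sqrt k\,\tau\nu^r$.

Inserting this bound and (S.6) into (S.5) gives
$$
(\mathbb E\|\hat\Theta e_j\|^2)^{1/2}\le C\sqrt k\,\tau\sum_{r\ge0}(1+r)2^{-r}+2^{-k}\lambda .
$$
Since $\|\Theta e_j\|\le\sqrt k\tau$, part (b) follows. ∎

### S.4 Proof of Theorem 3.2

By Lemma 3.1, it suffices to prove each bound for
$$
\mathcal L(H)=n^{-1}+p^{-1}\mathbb E\|(\hat\Sigma-\Sigma)H^{\mathrm T}\|_F^2 .
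$$
The construction has three elementary properties.

- The far blocks are disjoint and leave at most 12 entries of each row uncovered, all at distances less than 8.
- An interval belongs to at most three far blocks as a row set, and to at most three as a column set.
- On a far block of level $\ell$, we have $k_\ell\le d(i,j)<4k_\ell$.

The uncovered entries contribute at most $C/n$ to $\mathcal L(H)$. The blocks set to zero lie at distances above $n$. On $\mathcal U(a)$ they contribute at most $C\sum_{k>n}a(k)^2\le CAa(n)\le C/n$. On $\mathcal U_b$ they form a matrix of spectral norm at most $Cn^{-\alpha}$, and contribute at most $C(q/p)n^{-2\alpha}$.

For a level with $k=k_\ell\le n$, let $\Delta^{(\ell)}$ be the error on its far blocks, and put $V_\ell=\mathbb E\|\Delta^{(\ell)}H^{\mathrm T}\|_F^2$. For an interval $J$ of this level, let $H_J$ denote the corresponding columns of $H$, and let
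$$
G_J=k^{-1}\sum_{I:\ I\times J\text{ far}}\mathbb E\,\Delta_{IJ}^{\mathrm T}\Delta_{IJ}.
$$
Then
$$
V_\ell\le3k\sum_J\operatorname{tr}(H_JG_JH_J^{\mathrm T}). \tag{S.7}
$$
On $\mathcal U(a)$, Lemma S.1 gives
$$
G_J\preceq Cn^{-1}\mathbf I,\qquad (G_J)_{jj}\le C\{a(k)^2+4^{-k}/n\}. \tag{S.8}
$$
Using these two bounds separately in (S.7) gives
$$
V_\ell\le C\min\big\{k\|H\|_F^2/n,\ \ pk\,a(k)^2+pk4^{-k}/n\big\}. \tag{S.9}
$$

**Part (i).** By (S.9), the levels with $a(k_\ell)^2<4^{-k_\ell}/n$ contribute at most $Cp/n$ to $\sum_\ell V_\ell$.

At any other level, split each $J$ into its halves $J'$ and $J''$, each of size at least $k/4$. Write $G'$ and $G''$ for the corresponding diagonal blocks of $G_J$, padded with zeros to size $p\times p$. Since a positive semidefinite matrix is dominated by twice its two-block diagonal part,
$$
\operatorname{tr}(H_JG_JH_J^{\mathrm T})\le2\operatorname{tr}(HG'H^{\mathrm T})+2\operatorname{tr}(HG''H^{\mathrm T}).
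$$
For a large constant $C'$, set $P_i^{(\ell)}=G''/C'$ if $i\in J'$, and $P_i^{(\ell)}=G'/C'$ if $i\in J''$. Distances within $J$ are less than $k$, so (S.8) shows that $P_i^{(\ell)}$ is feasible in (3.1). By (S.7),
$$
V_\ell\le C\sum_i\operatorname{tr}(HP_i^{(\ell)}H^{\mathrm T}).
$$

For fixed $i$, the matrices $P_i^{(\ell)}$ are supported on the siblings of the successive intervals containing $i$. These sets are disjoint, so $\sum_\ell P_i^{(\ell)}$ is also feasible. Hence
$$
\sum_\ell V_\ell\le Cp\{n^{-1}+\Psi_n(H)\}. \tag{S.10}
$$

It remains to add the levels. We have $(H^{\mathrm T}H)_{jl}=0$ when $d(j,l)\ge\omega$. Suppose $k_\ell\ge\omega$ and $\ell'\le\ell-3$, so that $k_{\ell'}\ge5k_\ell$. In any row, the supports of $\Delta^{(\ell)}$ and $\Delta^{(\ell')}$ are then more than $\omega$ apart. Thus $\Delta^{(\ell)}H^{\mathrm T}$ and $\Delta^{(\ell')}H^{\mathrm T}$ are orthogonal.

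The levels with $k_\ell\ge\omega$ therefore form three orthogonal families, according to $\ell$ modulo 3. At most $\log_2\min\{\omega,n\}$ levels remain. By the Cauchy–Schwarz inequality,
$$
\mathbb E\Big\|\sum_\ell\Delta^{(\ell)}H^{\mathrm T}\Big\|_F^2\le(3+\log_2\min\{\omega,n\})\sum_\ell V_\ell .
$$
Now (S.10) and the lower bound of Theorem 3.1 prove (i).

**Part (ii).** Put $\rho=\|H\|_F^2/p$. By (S.9),
$$
\sum_\ell(V_\ell/p)^{1/2}\le Cn^{-1/2}+C\sum_\ell\min\{(k_\ell\rho/n)^{1/2},\,k_\ell^{-\alpha-1/2}\}\le C\{n^{-1/2}+(\rho/n)^{\beta/2}\}.
$$
The last step sums two geometric series that meet at $k=(n/\rho)^{1/(2\alpha+2)}$. Minkowski's inequality proves (ii).

**Part (iii).** A far block of size $k\ge2$ has absolute row and column sums at most $Ck^{-\alpha}$, and so has spectral norm at most $Ck^{-\alpha}$. Lemma S.1(a) and (S.7) give
$$
V_\ell\le Cq\min\{k/n,\ k^{-2\alpha}+k4^{-k}/n\}.
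$$
Sum the square roots as in (ii), splitting at $k=n^{1/(2\alpha+1)}$. ∎

### S.5 Proof of Corollary 3.1

(i) If $O$ is the set of observed sites, then $\psi_i=\sum_{j\in O}\min\{a_{ij}^2,n^{-1}\}$, attained by a diagonal $P$. For $p\ge n$ and each $j$, we have $\sum_i\min\{a_{ij}^2,n^{-1}\}\asymp n^{-\beta}$. Apply Theorem 3.1.

(ii) The upper bound, for any $H$ with $q$ rows, follows from Theorem 3.2(ii) and $\|H\|_F^2\le C_H^2q$.

For the lower bound, let $\omega=p/q$ and $k=(n\omega)^{1/(2\alpha+2)}$, so that $\{q/(pn)\}^\beta=k/(n\omega)$. If $k<12\omega$, this is at most $12/n$ and Theorem 3.1 suffices.

Otherwise $k\le n/12\le p/12$. Each site $i$ then has at least $k/(2\omega)$ of the intervals lying entirely within distance $k$ and not containing $i$. Let $P$ be $\min\{1,a_0^2\}/n$ times the orthogonal projection onto the span of their indicators. Its nonzero diagonal entries are at most $a_0^2/(n\omega)=a_0^2k^{-2\alpha-2}$, so it is feasible in (3.1). Hence $\psi_i\ge ck/(n\omega)$. ∎

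### S.6 Proof of Theorem 3.3

The choice of $k$ gives $k\le n$ and
$$
k^{-2\alpha-1}\asymp k^{1-\beta}/n\asymp n^{\beta/D_\alpha}(kn)^{-\beta},\qquad n^{-1}\le C(kn)^{-\beta}. \tag{S.11}
$$
With $\Delta=\hat\Sigma-\Sigma$ and the projection $\Pi=H_2^{\mathrm T}H_2$, every estimator satisfies
$$
\|\Delta H^{\mathrm T}\|_F^2=k^{-\beta}\|\Delta\|_F^2+\|\Delta\Pi\|_F^2. \tag{S.12}
$$
The bound for the hierarchical filter follows by applying the estimate of $\mathcal L$ in part (ii) of Section S.4 to $\mathbf I$ and to $H_2$.

Now let $\hat\Sigma$ be entrywise, and let $\mathcal E<\infty$ be its maximal MSE. Constants below may depend on $\Lambda$. The gain (2.3) satisfies
$$
(\hat K-K)(F+H\Delta H^{\mathrm T})=(\mathbf I-KH)\Delta H^{\mathrm T}.
$$
Hence $\|\Delta H^{\mathrm T}\|_F\le C(1+\|\Delta\|)\|\hat K-K\|_F$. The Cauchy–Schwarz inequality, Lemma 3.1 and (S.12) give
$$
\mathbb E\|\Delta\Pi\|_F\le C\sqrt{p\mathcal E},\qquad \mathbb E\|\Delta\|_F\le C\sqrt{k^\beta p\mathcal E}. \tag{S.13}
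$$

Consider $\Sigma(t)=\mathbf I+t(k\Pi-\mathbf I)$ for $0\le t\le\tau=a_0k^{-\alpha-1}$. These matrices lie in $\mathcal U(a_\alpha)$ for large $n$. Let $u(t)=\mathbb E_t\operatorname{tr}(k\Delta\Pi)$. Since $\|\Pi\|_F^2=p/k$, (S.13) gives
$$
|u(t)|\le Cp\sqrt{k\mathcal E}. \tag{S.14}
$$

The law of $\hat\sigma_{ii}$ does not depend on $t$. For $i\ne j$ in the same interval, $\hat\sigma_{ij}$ is a square integrable function of a $2\times2$ Wishart matrix. With $N=S-\Sigma(t)$, the score of that matrix is
$$
T_{ij}=m(1-t^2)^{-2}\{(1+t^2)N_{ij}-t(N_{ii}+N_{jj})\}.
$$
Set all other entries of $T$ to zero. Differentiating under the integral in this exponential family, and using $\mathbb E_tT=0$, we obtain
$$
u'(t)=\mathbb E_t\operatorname{tr}(\Delta T)-p(k-1).
$$

On each of the $p/k$ diagonal blocks $b$, we have $\|T_b\|_F\le Cn\sqrt k\,\|N_b\|$ and $\|\Delta_b\|_F\le\sqrt k\,\|\Delta\|$. Write $\|N_b\|\le\lambda+(\|N_b\|-\lambda)_+$ with $\lambda=C\sqrt{k/n}$. The bound (S.4) applies to $N_b$ by the same proof. Together with (S.13), it gives
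$$
\mathbb E_t\operatorname{tr}(\Delta T)\le Ck\sqrt n\Big\{\sqrt{p/k}\ \mathbb E_t\|\Delta\|_F+(p/k)\sqrt{k\Lambda}\,2^{-k}\Big\}\le Cp\sqrt{nk^{1+\beta}\mathcal E}+o(p).
$$

Therefore, for a small $c>0$ and large $n$, either $\mathcal E\ge ck^{1-\beta}/n$, or $u'(t)\le-pk/4$ on all of $[0,\tau]$. In the second case, (S.14) gives $\tau pk/4\le Cp\sqrt{k\mathcal E}$, so $\mathcal E\ge ck^{-2\alpha-1}$. By (S.11), both cases give the claim. ∎

### S.7 Proofs of Theorem 4.1 and Corollary 4.1

**Theorem 4.1.** Couple the perfect and imperfect sample covariances as $S=\Sigma^{1/2}W\Sigma^{1/2}$ and $\tilde S=\tilde\Sigma^{1/2}W\tilde\Sigma^{1/2}$, where $mW$ is a standard Wishart matrix. Put $Y=\tilde\Sigma^{1/2}-\Sigma^{1/2}$. The identity $\tilde\Sigma^{1/2}Y+Y\Sigma^{1/2}=\tilde\Sigma-\Sigma$ gives $\|Y\|_F\le C\|\tilde\Sigma-\Sigma\|_F$.

The difference $\tilde s_{ij}-s_{ij}$ has mean $\tilde\sigma_{ij}-\sigma_{ij}$ and variance at most $C(\|Ye_i\|^2+\|Ye_j\|^2)/n$. The hierarchical estimator uses at most $8n$ entries per row. It is nonexpansive in these entries for the Frobenius norm, since singular value soft thresholding is the proximal map of a multiple of the nuclear norm. Hence
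$$
\mathbb E\|\hat\Sigma(\tilde S)-\hat\Sigma(S)\|_F^2\le C\|\tilde\Sigma-\Sigma\|_F^2 .
$$

Capping the gain is a Frobenius projection onto a convex set containing $K$. Lemma 3.1 and Section S.4 therefore give
$$
\mathbb E\|\hat K-K\|_F^2\le C\{p\,\mathcal R_n(H)\log n+\|\tilde\Sigma-\Sigma\|_F^2\}. \tag{S.15}
$$
Finally,
$$
\hat x^a-x^a=(\hat K-K)(y-Hx^f)+(\mathbf I-\hat KH)(\bar x-x^f)+\hat K\bar\varepsilon. \tag{S.16}
$$
The gain is bounded and independent of $(y,\bar\varepsilon)$, and $\mathbb E\|\bar x-x^f\|^2\le\|\mu\|^2+Cp/n$. The theorem follows. ∎

**Corollary 4.1.** Deviations from a batch mean do not involve the observations, so the gains are independent of the observations. Given the earlier batches and the observations, the forecast members of batch $t$ are independent Gaussian vectors with a common mean and a common covariance $\tilde\Sigma_t$. Here $\tilde\Sigma_1=\Sigma_1$ and
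$$
\tilde\Sigma_{t+1}=M_{t+1}\{(\mathbf I-\hat K_tH_t)\tilde\Sigma_t(\mathbf I-\hat K_tH_t)^{\mathrm T}+\hat K_tR_t\hat K_t^{\mathrm T}\}M_{t+1}^{\mathrm T}+Q_{t+1}.
$$
The covariances $\Sigma_t$ obey the same recursion with $K_t$ in place of $\hat K_t$. All gains are bounded, so
$$
\|\tilde\Sigma_t\|\le C_h,\qquad \|\tilde\Sigma_t-\Sigma_t\|_F\le C_h\sum_{s<t}\|\hat K_s-K_s\|_F .
$$
Applying (S.15) conditionally, and arguing by induction on $t$, we get
$$
\mathbb E\|\hat K_t-K_t\|_F^2\le C_h\,p\log n\sum_{s\le t}\mathcal R_n(H_s).
$$
Now apply (S.16) to the mean of batch $h$ at each time. Its mean square error, initially at most $Cp/n$, is multiplied in each cycle by at most a constant and increased by at most $C(\mathbb E\|\hat K_t-K_t\|_F^2+p/n)$. Since $\mathcal R_n(H_t)\ge c/n$, the corollary follows. ∎

## References

Al-Ghattas, O., Chen, J., Sanz-Alonso, D. and Waniorek, N. (2024). Optimal estimation of structured covariance operators. arXiv:2408.02109.

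Al-Ghattas, O. and Sanz-Alonso, D. (2024). Non-asymptotic analysis of ensemble Kalman updates: effective dimension and localization. *Inf. Inference* 13.

Armstrong, R., Damle, A. and Otto, S. E. (2026). Estimating hierarchically rank structured covariance matrices. arXiv:2609.09944.

Bickel, P. J. and Levina, E. (2008a). Regularized estimation of large covariance matrices. *Ann. Statist.* 36, 199–227.

Bickel, P. J. and Levina, E. (2008b). Covariance regularization by thresholding. *Ann. Statist.* 36, 2577–2604.

Cai, T. T. and Yuan, M. (2012). Adaptive covariance matrix estimation through block thresholding. *Ann. Statist.* 40, 2014–2042.

Cai, T. T., Zhang, C.-H. and Zhou, H. H. (2010). Optimal rates of convergence for covariance matrix estimation. *Ann. Statist.* 38, 2118–2144.

Campbell, W. F., Bishop, C. H. and Hodyss, D. (2010). Vertical covariance localization for satellite radiances in ensemble Kalman filters. *Mon. Wea. Rev.* 138, 282–290.

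Cheng, X., Sanz-Alonso, D. and Waniorek, N. (2026). Time-uniform accuracy of ensemble Kalman filters with localization. arXiv:2609.23927.

Donoho, D. L., Liu, R. C. and MacGibbon, B. (1990). Minimax risk over hyperrectangles, and implications. *Ann. Statist.* 18, 1416–1437.

Eldridge, J., Belkin, M. and Wang, Y. (2018). Unperturbed: spectral analysis beyond Davis–Kahan. *Proc. Algorithmic Learning Theory*.

Evensen, G. (1994). Sequential data assimilation with a nonlinear quasi-geostrophic model using Monte Carlo methods to forecast error statistics. *J. Geophys. Res.* 99, 10143–10162.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

Hackbusch, W. (1999). A sparse matrix arithmetic based on $\mathcal H$-matrices. Part I. *Computing* 62, 89–108.

Houtekamer, P. L. and Mitchell, H. L. (1998). Data assimilation using an ensemble Kalman filter technique. *Mon. Wea. Rev.* 126, 796–811.

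Houtekamer, P. L. and Mitchell, H. L. (2001). A sequential ensemble Kalman filter for atmospheric data assimilation. *Mon. Wea. Rev.* 129, 123–137.

Juditsky, A. and Nemirovski, A. (2018). Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. *Ann. Statist.* 46, 1603–1629.

Kalman, R. E. (1960). A new approach to linear filtering and prediction problems. *J. Basic Eng.* 82, 35–45.

Lee, K., Lee, K. and Lee, J. (2021). Estimation of conditional mean operator under the bandable covariance structure. arXiv:2103.06420.

Lei, L. and Whitaker, J. S. (2015). Model space localization is not always better than observation space localization for assimilation of satellite radiances. *Mon. Wea. Rev.* 143, 3948–3955.

Matsuda, T. (2022). Adapting to general quadratic loss via singular value shrinkage. arXiv:2205.13840.

Periáñez, Á., Reich, H. and Potthast, R. (2014). Optimal localization for ensemble Kalman filter systems. *J. Meteor. Soc. Japan* 92, 585–597.

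Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wang, S., Sun, H.-X. and Chen, S. X. (2025). High dimensional ensemble Kalman filter. arXiv:2505.00283.
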